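# The Price of Flexibility in Online Learning Multi-Path Scheduling

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Online Learning Multi-path Scheduling (OLMS) framework serves two applications from one estimation component. Each path reports a sampled bandwidth and round-trip time, and an application-specific optimizer acts on the reports. We determine the cost of this design for $K$ paths with i.i.d. characteristics, when each packet takes the best path whose report meets its requirement and the requirement can change without the estimator seeing it. Suppose that each path is estimated from its own measurements alone, as in OLMS, and that requests may restrict the usable paths. Then the best worst-case sum of regret and violation over $T$ slots is $K(T/K)^{(3K-3)/(5K-4)}$, up to logarithmic factors. The exponent exceeds $1/2$ for every $K\ge3$ and tends to $3/5$. The lower bound holds for request sequences fixed in advance. If requests may react to the past, a similar bound holds with all paths usable, for every estimator that samples the paths independently given the history. In contrast, sharing one random number per slot among the paths gives $O(\sqrt{KT}\log^{3/2}T)$.**

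***Index Terms*—Lower bounds, multi-armed bandit problem, multi-path scheduling, online learning, Thompson sampling.**

## I. Introduction

A multi-path sender carries traffic for users with different requirements. Some want the highest bandwidth under a limit on round-trip time (RTT). Others want the lowest RTT under a bandwidth cap. The paths are the same for all of them, so it is natural to learn the path characteristics once and reuse them.

Cai, Chen, Zhang, and Lui [1] built the OLMS framework around such a separation. Its estimation component samples a bandwidth and an RTT for each path from that path's own statistics. Only the optimizer that receives the samples depends on the application. For a single requirement held fixed, they state regret and violation bounds of $O(\sqrt{KT\log T})$.

The two applications, however, ask opposite things of a bandwidth estimate. In the *maxRTT constrained* application, bandwidth is a reward, and a little-known path is normally explored by overestimating it. In the *bandwidth constrained* application, bandwidth is capped, and an overestimate can disqualify the best path. Analyses of one fixed requirement [1]–[3] do not meet this conflict.

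In this work, we let the sender keep its statistics while the requirements change, and ask how far OLMS can be improved by replacing its estimator. We call the sum of regret and violation the *loss*, and write

$$\alpha_K=\frac{3K-3}{5K-4},\qquad\text{so that}\quad \alpha_2=\tfrac12,\quad \alpha_3=\tfrac6{11},\quad \alpha_4=\tfrac9{16},\quad \alpha_K\uparrow\tfrac35 .$$

For the path-wise scheduling rule of Section II, our contributions are as follows.

1) Every *local* estimator, meaning one that treats each path separately and has no clock, has worst-case loss $\tilde\Omega(K(T/K)^{\alpha_K})$. The requests are fixed in advance and may restrict the usable paths. This covers Thompson sampling with any independent priors.

2) We design a local estimator that matches this bound up to logarithmic factors, for all $T\ge K\ge2$.

3) Against reactive requests, a clock and the full history do not remove the barrier. For fixed $K\ge4$, sampling the paths independently forces loss $\Omega(T^{\alpha_{K-2}})$, even when all paths are always usable.

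4) One shared random number per slot reduces the loss to $\tilde O(\sqrt{KT})$. With high probability, this estimator never overestimates any bandwidth. It also works with the fractional programs of [1].

## II. Framework Design

In this section, we define the requests, the scheduling rule, the estimators, and the performance metrics.

### A. Time Slots and Requests

There are $K\ge2$ paths and a known horizon $T\ge K$. Each use of path $i$ returns an independent measurement of bandwidth and RTT from a fixed distribution on $[0,1]^2$ with unknown mean $(b_i,r_i)$. These distributions form the *instance*.

The *request* at time $t$ consists of a threshold $C_t\in[0,1]$, a set $A_t$ of usable paths, and one of two applications:

- **Application I (maxRTT constrained):** maximize $b_i$ over $i\in A_t$ subject to $r_i\le C_t$.
- **Application II (bandwidth constrained):** minimize $r_i$ over $i\in A_t$ subject to $b_i\le C_t$.

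We assume that every request is feasible and denote its optimal value by $\mathrm{OPT}_t$. Requests are *preset* if they are fixed before the first slot. They are *reactive* if they may depend on the past and on their own random coins, but not on the estimator's draws in the current slot.

Changing requests and usable sets are our additions to the model of [1]. A usable set describes, for example, a user who excludes a metered interface.

### B. Estimation and Scheduling

At time $t$, without seeing the current request, the estimator outputs a *report* $(\hat b_i,\hat r_i)\in\mathbb R\times[0,1]$ for each path. A usable path is *admitted* if its report satisfies the constraint.

The scheduled path $p_t$ is the admitted path with the best reported objective, with ties going to the smaller index. If no path is admitted, the sender falls back to minRTT, as in [1]. We use only that the fallback picks a usable path from the past measurements of the usable paths and ignores the threshold. Only $p_t$ is measured.

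We study two classes of estimators, both of which may be tuned to $K$ and $T$.

- A **local estimator** keeps an arbitrary state for each path. The state changes only when that path is measured, as a function of the old state, the measurement, and fresh random coins. In each slot, the reports are drawn afresh and independently, each from a law determined by its path's state. Different paths may use different rules.
- A **product estimator** draws the $K$ reports independently, from laws that may depend on all past requests, reports, decisions, and measurements.

The estimator of OLMS, including its Bernoulli trials and its measurements monitor, is local.

### C. Regret and Violation

We use the step-wise metrics of [1]. Write $\mathrm{Loss}(T)=\mathbb E\sum_{t\le T}\ell_t$, where

$$\ell_t=\begin{cases}(\mathrm{OPT}_t-b_{p_t})^++(r_{p_t}-C_t)^+&\text{in Application I},\\ (r_{p_t}-\mathrm{OPT}_t)^++(b_{p_t}-C_t)^+&\text{in Application II}.\end{cases}$$

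The first term is the regret and the second is the violation.

Our scheduling rule and benchmark are the programs of [1] restricted to 0/1 vectors that select one path. This restriction is needed when losses are charged to the scheduled path. Take $\boldsymbol b=\boldsymbol r=(1,0)$ and threshold $1/2$ in Application I. The fractional optimum is $1/2$, and against it either path loses $1/2$ in every slot. Theorem 4(b) treats the fractional programs with losses charged to the scheduling vector.

## III. Algorithm Design

In this section, we present one estimator with a local version and a shared version.

### A. Confidence Intervals

Let $\lambda=1+\ln T$. If path $i$ has $N_i$ measurements, take intervals of radius $2\sqrt{\lambda/(N_i+1)}$ around its empirical means and intersect them with $[0,1]$. For $N_i=0$, use $[0,1]$. Call these intervals $[\underline b_i,\overline b_i]$ and $[\underline r_i,\overline r_i]$. Their lengths are at most

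$$w_i=\min\bigl\{1,\,4\sqrt{\lambda/(N_i+1)}\bigr\}.$$

### B. Shifts and Boosts

A path can be explored by raising its own report, which we call a *boost*, or by lowering the other reports, which we call a *shift*. For $\eta\in[1/T,1]$, an *$\eta$-shift* is $X=\min\{1,\eta/\xi\}$, with $\xi$ uniform on $(0,1)$. It satisfies

$$\Pr(X\ge x)=\min\{1,\eta/x\}\quad(0<x\le1),\qquad \mathbb EX\le\eta\lambda. \tag{1}$$

**Algorithm 1: Shift-and-Boost Estimation (one slot).**

1. Draw the shifts $X_1,\dots,X_K$.
2. For each path $i$, set $\hat r_i=\underline r_i$ and $\hat b_i=\min\{\underline b_i,\ \overline b_i-X_i\}$.
3. Independently for each $i$, with probability $\beta_i$, boost path $i$ by resetting $\hat b_i=\overline b_i$.

*Shared version.* Set $\eta=\min\{1,\sqrt{K\lambda/T}\}$ and $\beta_i=0$. All $X_i$ equal one common $\eta$-shift.

*Local version.* Set

$$\rho=(T/K)^{\alpha_K},\qquad \eta=\frac{K\rho}{T},\qquad \sigma=\rho^{-2/3},\qquad \beta_i=\frac{\mathbb 1(w_i\ge\sigma)}{6\rho w_i}.$$

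If $K-1<\ln(T/K)$, the $X_i$ are independent $\eta$-shifts. Otherwise they are all zero.

## IV. Lower Bounds and Algorithm Analysis

In this section, we state the results. All proofs are in the appendices.

### A. Local Estimators

*Theorem 1:* There is a universal constant $c>0$ such that, for all $T\ge K\ge2$ and every local estimator, some instance and some preset request sequence give

$$\mathrm{Loss}(T)\ge c\,K(T/K)^{\alpha_K}/\log^4T .$$

*Theorem 2:* For every instance and all preset or reactive requests, the local version of Algorithm 1 satisfies

$$\mathrm{Loss}(T)=O\bigl(K(T/K)^{\alpha_K}\log^2T\bigr).$$

The exponent has the following informal explanation. Suppose that one path beats $m=K-1$ rivals by $s$ in bandwidth, so that about $s^{-2}$ measurements are needed to notice.

Boosting this path with probability $\beta$ costs $\beta/s^2$ in Application II, while waiting for the boosts costs $1/(\beta s)$ in Application I. The best balance is $s^{-3/2}$, at $\beta=\sqrt s$.

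Alternatively, each rival can underestimate itself by $s$ with probability $q$, at a cost of $qsT$ in Application II. All rivals must do so at once, so beating the boosts requires $q^m\ge\sqrt s$. Equating $s^{1+1/(2m)}T$ with $s^{-3/2}$ gives $T^{3m/(5m+1)}=T^{\alpha_K}$.

The main difficulty is that local estimators can synchronize without communicating. A rival can report low at chosen values of its measurement count, stop being scheduled, and wait there for the other rivals. We prevent this by interleaving flows of heavy-tailed random sizes (Lemma 2).

### B. Product Estimators

*Theorem 3:* For each $K\ge4$, there is $c_K>0$ with the following property. For every $T\ge K$ and every product estimator, some instance and some reactive requests, with all paths usable in every slot, give

$$\mathrm{Loss}(T)\ge c_K\,T^{\alpha_{K-2}}.$$

This exponent exceeds $1/2$ for $K\ge5$ and also tends to $3/5$.

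### C. Shared Randomness

For part (b) below, fix $1\le L<K$ and let $\boldsymbol v$ range over $[0,1]^K$ with $\sum_iv_i=L$. The fractional programs of [1] are

$$\max\{\boldsymbol v^\top\boldsymbol b:\max_iv_ir_i\le C_t\}\qquad\text{and}\qquad\min\{\max_iv_ir_i:\boldsymbol v^\top\boldsymbol b\le C_t\}. \tag{2}$$

*Theorem 4:* For every instance and all preset or reactive requests, the shared version of Algorithm 1 has the following guarantees.

(a) $\mathrm{Loss}(T)=O(\sqrt{KT}\log^{3/2}T)$.

(b) Suppose instead that each request is one of the programs (2), feasible at the true means. Let $\boldsymbol v_t$ solve it at the reports, using the greedy solution with ties by index for the first program. Let path $i$ be the measured path with probability $v_{t,i}/L$. Then the expected step-wise regret plus violation of the vectors $\boldsymbol v_t$, evaluated in (2) at the true means, is $O(L\sqrt{KT}\log^{3/2}T)$.

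Part (a) is optimal up to the logarithm. Application I with $C_t=1$ is an ordinary bandit problem, whose minimax regret is $\Omega(\sqrt{KT})$ [4].

## V. Related Work

Chen, Gangrade, and Saligrama [2] study the path-wise problem with one fixed requirement and prove an $O(\sqrt{KT\log T})$ bound using optimistic indices. They also observe that sampling the constraint from its posterior gives linear regret when the best arm lies on the threshold. That observation concerns one sampler, and they repair it by biasing the constraint estimate. Theorem 1 shows that, for $K\ge3$, no local repair recovers the square-root rate once the two applications share the estimates.

Gangrade and Saligrama [3] couple the perturbations of the objective and the constraints in linear Thompson sampling. This avoids factors exponential in the number of constraints in their analysis. Our coupling is across paths, and we prove that it changes the exponent of $T$. A random variable shared across arms also appears in RandUCB [5], and our local class is close to the general randomized exploration scheme of [6]. Usable sets come from sleeping bandits [7].

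Serving many decision makers with one prediction is the subject of omniprediction [8] and U-calibration [9]. Bechavod, Lu, and Roth [10] obtain $\tilde O(\sqrt T)$ regret for agents with long-term constraints, when the whole outcome is revealed in each round. In our problem, the reports also decide which path is measured. We know of no earlier bounds for that setting with step-wise constraints.

Our proofs borrow three ideas. The tail in (1) follows the inverse-gap exploration of Abe and Long [11]. Charging a boost to the probability of scheduling the same path adapts an argument of Agrawal and Goyal [12]. Lemma 2 is a discrete form of the perturbation series for stable processes with drift, as used in [13].

## VI. Conclusion and Future Work

Under changing requests and path-wise scheduling, the best local estimator has loss $\tilde\Theta(K(T/K)^{\alpha_K})$, while one shared random number per slot gives $\tilde\Theta(\sqrt{KT})$. The lower bounds concern estimators that do not see the current request. They do not apply to a single fixed requirement.

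Two questions remain open: the exact exponent for product estimators, which lies between $\alpha_{K-2}$ and $\alpha_K$, and the best local estimator for the fractional programs (2).

## Appendix A: Proof of Theorem 1

Fix a local estimator, a group of $m+1\ge2$ paths, and an integer $1\le H\le T$. Let $R$ be the supremum of the loss over instances and preset sequences of $H$ requests that use only this group. A random sequence chosen in advance also has expected loss at most $R$.

We have $R\ge1/2$. Indeed, consider a first request of Application I with threshold $1$ on two paths whose bandwidths are $(1,0)$ or $(0,1)$.

Generate each path's measurements and update coins in advance, and call them its *tape*. Extend the update rules arbitrarily beyond $T$ measurements. Let $\phi_i(\nu)$ be the probability that $\hat b_i>1/2$, given the state of path $i$ after $\nu$ measurements. It is a function of tape $i$, and the tapes are independent.

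Let $D(b)$ denote Bernoulli$(b)$ bandwidth with constant RTT $1/2$. A *forced request* for path $j$ has $A_t=\{j\}$ and $C_t=1$. It schedules $j$ at no loss.

### A. Reports Are Rarely on the Wrong Side

*Lemma 1:* Let $j$ be in the group, let $0<s\le1/2$, and let $n\le H/4$ be a positive integer. Then

$$\mathbb E\sum_{\nu<n}\phi_j(\nu)\le16R\ \text{ under }D(\tfrac12),\qquad \mathbb E\sum_{\nu<n}\bigl(1-\phi_j(\nu)\bigr)\le\frac{8R}{s}\ \text{ under }D(\tfrac12+s).$$

*Proof:* Give another path $d$ of the group constant bandwidth $0$ and RTT $1$. Draw the $H$ requests independently and uniformly from four options: a forced request for $j$, and Application II on $\{j,d\}$ with threshold $0$, $1/2$, or $1$. All four are feasible.

Suppose that $b_j=1/2$ and $\hat b_j>1/2$. If $d$ is scheduled at threshold $1/2$, the regret is $1/2$. Otherwise, nothing is admitted at that threshold and the fallback is $j$. The same reports then schedule $j$ at threshold $0$, with violation $1/2$. The request is independent of the reports, so the slot has conditional expected loss at least $\phi_j(N_j)/8$.

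Suppose that $b_j=1/2+s$ and $\hat b_j\le1/2$. If $d$ is scheduled at threshold $1$, the regret is $1/2\ge s$. Otherwise, $j$ is scheduled there. Lowering the threshold to $1/2$ keeps $j$ admitted and admits nothing new, so $j$ is scheduled again, with violation $s$. The slot has conditional expected loss at least $s(1-\phi_j(N_j))/4$.

With probability at least $1/2$, there are at least $\lfloor H/4\rfloor\ge n$ forced requests, by the standard bound on the binomial median. This event is independent of the tapes. On it, $N_j$ takes each value $0,\dots,n-1$ at the start of some slot. Summing over slots proves both claims. ∎

### B. Heavy-Tailed Flows Prevent Synchronization

Let $M\le T$ be a positive integer and $G=8m\lambda$. To draw a *flow size*, choose $V$ uniformly from $\{1,\dots,M\}$, and then choose uniformly from $\{0,\dots,\lceil GM/V\rceil-1\}$. Since $\sum_{k\le M}1/k\le\lambda$, the mean flow size is at most $G\lambda/2=4m\lambda^2$.

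*Lemma 2:* Let $Y_1$ be uniform on $\{0,\dots,W-1\}^m$, and let

$$Y_{u+1}=Y_u+\Delta_u+Z_u .$$

Here $\Delta_u$ is any random element of $\{0,e_1,\dots,e_m\}$, where the $e_j$ are the unit vectors. The vector $Z_u$ consists of $m$ independent flow sizes and is independent of $(Y_u,\Delta_u)$. Then $\Pr(Y_u=y)\le2W^{-m}$ for all $y$ and all $u\le M$.

*Proof:* Let $\mu_u$ be the mass function of $Y_u$, and let $g_k$ be that of a sum of $k$ independent copies of $Z_1$. Write $\nabla_jf(y)=f(y-e_j)-f(y)$.

We first bound $\|\nabla_jg_k\|_1$ for $1\le k\le M$. Condition on the $k$ values of $V$ in coordinate $j$, and let $V_{\min}$ be the smallest. One summand is then uniform on at least $GM/V_{\min}$ consecutive integers. Its difference has $\ell_1$ norm at most $2V_{\min}/(GM)$, and convolution with the other summands does not increase this norm. Since $\mathbb EV_{\min}\le1+M/(k+1)\le2M/k$, averaging gives

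$$\|\nabla_jg_k\|_1\le\frac{4}{Gk}.$$

Let $f_{u,j}(y)=\Pr(Y_u=y,\Delta_u=e_j)\le\mu_u(y)$. Then $\mu_{u+1}=g_1*(\mu_u+\sum_j\nabla_jf_{u,j})$. Iterating,

$$\mu_u=g_{u-1}*\mu_1+\sum_{v<u}\sum_{j=1}^m(\nabla_jg_{u-v})*f_{v,j}.$$

Hence

$$\|\mu_u\|_\infty\le W^{-m}+\frac{4m\lambda}{G}\max_{v<u}\|\mu_v\|_\infty .$$

The coefficient is $1/2$, so the claim follows by induction. ∎

### C. One Group

*Lemma 3:* $R\ge2^{-18}z^3$, where $z=\bigl(H/(2000m^3\lambda^2)\bigr)^{m/(5m+1)}$.

*Proof:* If $z<1$, use $R\ge1/2$. Otherwise, let $x=\lfloor z\rfloor\ge z/2$, and suppose for a contradiction that $R<2^{-15}x^3$. Set

$$n=x^4,\qquad M=2x^5,\qquad s=\frac1{12x^2},\qquad W=\bigl\lceil128m^2\lambda^2x^{5+1/m}\bigr\rceil .$$

Then $2n\le M\le W\le H/(12m)$.

Call one path the *target*, labeled $0$, and give it distribution $D(\frac12+2s)$. Give the *rivals* $1,\dots,m$ distribution $D(\frac12+s)$. Draw the following request sequence in advance.

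- First issue $Y_{1,j}$ forced requests for each rival $j$, with $Y_1$ as in Lemma 2.
- Then, for $u=1,\dots,M$, issue one *open request*, which is Application I on the whole group with threshold $1$. Follow it by $Z_{u,j}$ forced requests for each rival $j$.

We analyze the entire sequence and truncate it afterwards. Let $Y_u$ be the vector of rival counts at the $u$-th open request. Conditional on the tapes, it satisfies the hypotheses of Lemma 2. We control four events.

*(i) The flow sizes $Z_{u,j}$ sum to at most $W$.* Their expected sum is at most $4m^2\lambda^2M\le W/16$, so this fails with probability at most $1/16$. When it holds, every $Y_u$ lies in $[0,3W)^m$, and the sequence has length at most $3mW\le H$.

*(ii) Fewer than $n/4$ open requests have both $Y_u\in[0,3W)^m$ and $\hat b_j\le1/2$ for all rivals $j$.* By Lemma 2, independence of the tapes, and Lemma 1, the expected number of such requests is at most

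$$2MW^{-m}\prod_{j=1}^m\mathbb E\sum_{\nu<3W}\bigl(1-\phi_j(\nu)\bigr)\le2M\Bigl(\frac{8R}{sW}\Bigr)^m\le4x^5\bigl(2^{-8}x^{-1/m}\bigr)^m\le\frac n{64}.$$

So (ii) fails with probability at most $1/16$.

Call $\nu<n$ *hot* if $\phi_0(\nu)>256R/n$, and *cold* otherwise.

*(iii) Fewer than $n/4$ values are hot.* Under $D(\frac12)$, Lemma 1 and Markov's inequality give this event probability at least $3/4$. It depends only on the target's first $n$ measurements and its update coins. The Kullback–Leibler divergence of $D(\frac12+2s)$ from $D(\frac12)$ is at most $16s^2$. By Pinsker's inequality, the probability changes by at most $\sqrt{8ns^2}<1/4$. So (iii) has probability at least $1/2$ in our instance.

*(iv) Fewer than $n/4$ open requests have both a cold target count and $\hat b_0>1/2$.* Their expected number is at most $256RM/n\le n/64$, so this fails with probability at most $1/16$.

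All four events hold with probability more than $1/4$. At an open request, every path of the group is admitted. The target can therefore be scheduled only if $\hat b_0>1/2$ or all rivals report at most $1/2$. Each of its first $n$ uses is thus counted in (ii), (iii), or (iv), and these counts total less than $n$.

Consequently, a rival is scheduled at $M-n\ge x^5$ or more open requests, each with regret $s$, all within $H$ slots. Truncate the sequence to length $H$, or pad it with forced requests. This gives $R\ge sx^5/4=x^3/48$, a contradiction. ∎

### D. All Groups

Take $m=\min\{K-1,\lceil\lambda\rceil\}\le2\lambda$. Form $J=\lfloor K/(m+1)\rfloor\ge K/(8\lambda)$ disjoint groups, and let $H=\lfloor T/J\rfloor\ge T/K$.

Either $m=K-1$, or $\alpha_K-\alpha_{m+1}\le3/(25m+5)\le1/\lambda$. In both cases, $H^{\alpha_{m+1}}\ge(T/K)^{\alpha_K}/e$. Also, $(2000m^3\lambda^2)^{\alpha_{m+1}}=O(\lambda^3)$.

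By Lemma 3, each group has an instance and a preset sequence with loss $\Omega((T/K)^{\alpha_K}/\lambda^3)$. Run these sequences one after another and pad with forced requests. The estimator is local and the groups are disjoint, so the losses add. This proves Theorem 1. ∎

## Appendix B: Proofs of Theorems 2 and 4

By Hoeffding's inequality and a union bound, all intervals contain their means at all times, except with probability at most $4/T^2$. Slots that start with an invalid interval thus contribute $O(1)$ to the loss, or $O(L)$ in Theorem 4(b). Summing over the counts of each path gives

$$\sum_tw_{p_t}\le8\sqrt{KT\lambda},\qquad\sum_tw_{p_t}^2\le16K\lambda^2 . \tag{3}$$

Fix a slot whose intervals are valid. Let $\mathbb E_t$ and $\Pr_t$ condition on the past and the request. Write $p=p_t$ and $X^*=\max_iX_i$, and let $i^*$ be an optimal path. Every report satisfies

$$\overline b_i-w_i-X_i\le\hat b_i\le\overline b_i,\qquad r_i-w_i\le\hat r_i\le r_i .$$

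### A. MaxRTT Constrained Requests

The admitted set does not depend on the current draws, and it contains $i^*$. Let $a$ be the admitted path with the largest $\overline b_a$, with ties by index. Then

$$\mathrm{OPT}_t\le\overline b_a\le\hat b_a+w_a+X^*\le\hat b_p+w_a+X^*\le b_p+w_p+w_a+X^* .$$

The violation is at most $w_p$, so $\ell_t\le2w_p+w_a+X^*$. We claim that

$$w_a\le2\eta+\kappa\,\mathbb E_tw_p^2, \tag{4}$$

with $\kappa=1/\eta$ in the shared version and $\kappa=6\rho$ in the local version. It suffices to show that $\Pr_t(p=a)\ge1/(\kappa w_a)$ whenever $w_a>2\eta$.

*Shared version.* With probability $\eta/w_a$, the common shift satisfies $X\ge w_a$. Then $\hat b_a=\overline b_a-X\ge\overline b_j-X\ge\hat b_j$ for every admitted $j$. A tie forces $\overline b_j=\overline b_a$, so $a$ wins it.

*Local version, $w_a\ge\sigma$.* Path $a$ is boosted with probability $1/(6\rho w_a)$. It then reports $\overline b_a$ and is scheduled, with ties resolved as above.

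*Local version, $2\eta<w_a<\sigma$.* Put $m=K-1$. The definitions give

$$\sigma/\eta=(T/K)^{1/(5m+1)},\qquad\rho\,\eta^m\sigma^{1-m}=1 .$$

Since $\sigma/\eta>2$, we have $m<\ln(T/K)$, so the shifts are active. Every $\beta_j$ is at most $\rho^{-1/3}/6\le(T/K)^{-1/6}/6$. Some other path is therefore boosted with probability at most $(T/K)^{-1/6}\ln(T/K)/6\le1/e$.

Suppose that no other path is boosted, that $X_a<w_a$, and that $X_j>w_a$ for all $j\ne a$. Then $\hat b_a\ge\overline b_a-w_a>\hat b_j$ for every other admitted $j$. By independence and (1),

$$\Pr\nolimits_t(p=a)\ge\frac14\Bigl(\frac\eta{w_a}\Bigr)^m\ge\frac{\eta^m\sigma^{1-m}}{4w_a}=\frac1{4\rho w_a}.$$

This proves (4).

### B. Bandwidth Constrained Requests

If $i^*$ is not boosted, then $\hat b_{i^*}\le b_{i^*}\le C_t$, so it is admitted. Let $F$ be the event that no other admitted path precedes $i^*$ in the order given by $\hat r$ and then by index.

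Unless $F$ holds and $i^*$ is boosted, the scheduled path is admitted and has $\hat r_p\le\hat r_{i^*}\le\mathrm{OPT}_t$. Its regret is then at most $w_p$, and its violation is at most $b_p-\hat b_p\le w_p+X^*$ if positive.

The exceptional event occurs only in the local version, where $F$ is independent of the draws for $i^*$. If $F$ holds and $i^*$ is not boosted, then $p=i^*$. So the exceptional event has probability at most

$$\frac{\beta_{i^*}}{1-\beta_{i^*}}\Pr\nolimits_t(p=i^*)\le\tfrac65\,\mathbb E_t\beta_p .$$

Since $\ell_t\le2$, we obtain $\mathbb E_t\ell_t\le\mathbb E_t[2w_p+X^*+3\beta_p]$.

### C. Summing Over Slots

Combining both applications with (3) and (4),

$$\mathrm{Loss}(T)\le O(1)+16\sqrt{KT\lambda}+T(\mathbb EX^*+2\eta)+16\kappa K\lambda^2+3\,\mathbb E\sum_t\beta_{p_t}. \tag{5}$$

In the local version, shifts are active only if $K\le\lambda$, so $\mathbb EX^*\le\eta\lambda^2$. Each path has at most $16\lambda/\sigma^2$ counts with $w_i\ge\sigma$. Hence

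$$\sum_t\beta_{p_t}\le\frac{16K\lambda}{6\rho\sigma^3}\le3K\rho\lambda .$$

As $\eta T=K\rho\ge\sqrt{KT}$, the bound (5) is $O(K\rho\lambda^2)$. This proves Theorem 2.

In the shared version with $\eta<1$, (5) is $O(\sqrt{KT\lambda}+\eta T\lambda+K\lambda^2/\eta)=O(\sqrt{KT}\lambda^{3/2})$. If $\eta=1$, then $T\le K\lambda$ and the trivial bound $2T$ suffices. This proves Theorem 4(a).

### D. The Fractional Programs

Write $\boldsymbol v=\boldsymbol v_t$. In the shared version, $\hat{\boldsymbol b}\le\boldsymbol b$ and $\hat{\boldsymbol r}\le\boldsymbol r$ coordinatewise, so the true optimizer is feasible at the reports. For the second program in (2), the regret is therefore at most $\boldsymbol v^\top\boldsymbol w$, and the violation is at most $\boldsymbol v^\top\boldsymbol w+LX$.

For the first program, the violation is at most $\boldsymbol v^\top\boldsymbol w$. The greedy solution fills the paths to their caps, in decreasing order of $\hat b_i$, until the total is $L$. The cap of path $i$ is $\min\{1,C_t/\hat r_i\}$, read as $1$ if $\hat r_i=0$. Let $\boldsymbol u$ be the greedy solution for $\overline{\boldsymbol b}$ with the same caps. Then

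$$\mathrm{OPT}_t\le\boldsymbol u^\top\overline{\boldsymbol b}\le\boldsymbol u^\top\hat{\boldsymbol b}+\boldsymbol u^\top\boldsymbol w+LX\le\boldsymbol v^\top\boldsymbol b+\boldsymbol u^\top\boldsymbol w+LX .$$

If $X\ge w_i$, every path preceding $i$ under $\hat{\boldsymbol b}$ also precedes it under $\overline{\boldsymbol b}$, so $v_i\ge u_i$. By (1),

$$u_iw_i\le\eta u_i+w_i^2\,\mathbb E_tv_i/\eta .$$

Finally, $\mathbb E_tv_i=L\Pr_t(p=i)$. Summing with (3) gives $O(L)$ times the bound of part (a). This proves Theorem 4(b). ∎

## Appendix C: Proof of Theorem 3

Let $m=K-3$, and set

$$n=\lceil T^{4m/(5m+1)}\rceil,\qquad s=\frac1{8K\sqrt n},\qquad q=\frac{s^{1/(2m)}}{2m}.$$

We use two instances that differ only in the target, path $0$.

- The target has distribution $D(\frac12)$ in instance $0$ and $D(\frac12+(m+2)s)$ in instance $1$.
- Rival $j\in\{1,\dots,m+1\}$ has constant bandwidth $b_j=\frac12+js$ and constant RTT $\frac14-js$.
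- The last path $d$ has constant bandwidth $0$ and RTT $1$. It makes every request of Application II feasible.

In instance $0$, consider Application II at threshold $b_j$. Rival $j$ is optimal, every other path costs at least $s$, and paths $0$ and $d$ cost at least $1/4$.

Given the history, let $\phi=\Pr(\hat b_0>1/2)$, and let $q_j=\Pr(\hat b_j\le b_{j-1})$ for $2\le j\le m+1$. The request rule below is the same in both instances. Let $h_t^0$ and $h_t^1$ be the conditional expected losses in the two instances, and let $\pi_t$ be the conditional probability of scheduling the target. All three are functions of the history. We show that

$$h_t^0+h_t^1\ge c\max\{qs,\ \sqrt s\,\pi_t\} \tag{6}$$

for a universal $c>0$.

*Case 1: some $q_j\ge q$.* Request Application II with threshold $b_{j-1}$ or $b_j$, each with probability $1/2$. Suppose that $\hat b_j\le b_{j-1}$. If $j$ is scheduled at threshold $b_j$, it is also scheduled at $b_{j-1}$. So one of the two thresholds costs at least $s$, and $h_t^0\ge qs/2$. Also, $h_t^0\ge\pi_t/4$.

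*Case 2: all $q_j<q$, and $\phi<\sqrt s$.* Request Application I with threshold $1$. The target is scheduled only if $\hat b_0>1/2$ or all rivals report at most $1/2$. By independence, $\pi_t\le\phi+q^m\le2\sqrt s$. Every path has regret at least $s$ in one of the two instances, so $h_t^0+h_t^1\ge s$.

*Case 3: all $q_j<q$, and $\phi\ge\sqrt s$.* Request Application II with a threshold uniform on $\{0,\frac12,b_1\}$. Let $\Lambda=3h_t^0$ be the sum of the expected losses at these thresholds in instance $0$. Let $\pi'$ be the probability of scheduling the target at threshold $1/2$.

Let $\gamma=\Pr(\hat b_1>1/2)$. Let $S$ be the event that $\hat b_0,\hat b_1\le1/2$ and path $0$ precedes path $1$ in the order given by $\hat r$ and then by index. Then $\pi'\le\gamma+\Pr(S)$.

Let $E$ be the event that $\hat b_j>b_1$ for all rivals $j\ge2$. It has probability at least $1-mq\ge1/2$ and is independent of the reports of paths $0$ and $1$.

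On $S\cap E$, threshold $b_1$ schedules path $0$ or path $d$. Hence $\Lambda\ge\Pr(S)/8$.

On $E\cap\{\hat b_0>1/2,\ \hat b_1>1/2\}$, only $d$ can be admitted at thresholds $0$ and $1/2$. Either $d$ is scheduled at $1/2$, with regret $1/2$, or a fallback path other than $d$ is scheduled at both, with violation at least $1/2$ at threshold $0$. Hence $\Lambda\ge\phi\gamma/4$.

These bounds give $\pi'\le12\Lambda/\sqrt s$. Scheduling the target at either of the other thresholds costs at least $1/4$, so $\pi_t=O(\Lambda/\sqrt s)$. At threshold $1/2$, every path other than the target costs at least $s$. Therefore $s\le\Lambda+s\pi'\le13\Lambda$. This completes the proof of (6).

Let $\tau$ be the time of the target's $n$-th use, or $T$ if there is none. The expected number of its uses at times $t$ with $\sum_{u\le t}\pi_u\le n/4$ is at most $n/4$. So with probability at least $3/4$ in instance $0$, either $\tau=T$ or $\sum_{t\le\tau}\pi_t>n/4$. On this event, (6) gives

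$$\sum_{t\le\tau}(h_t^0+h_t^1)\ge B:=c\min\{qsT,\ \sqrt s\,n/4\}.$$

For some $e\in\{0,1\}$, the event $\sum_{t\le\tau}h_t^e\ge B/2$ thus has probability at least $3/8$ in instance $0$.

By the chain rule, the divergence of the history up to $\tau$ in instance $1$ from that in instance $0$ is at most $4nK^2s^2=1/16$. By Pinsker's inequality, their total variation distance is below $1/4$. The event therefore has probability at least $1/8$ in instance $e$, whose loss is at least $B/16$.

For fixed $K$, both terms in $B$ are of order $T^{3m/(5m+1)}=T^{\alpha_{K-2}}$. This proves Theorem 3. ∎
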